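# The price of aggregating Kriging sub-models under product covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging is often applied to large data sets by splitting the observations into groups and aggregating the resulting sub-models. This article asks whether an aggregation can keep the convergence rate of full Kriging. The process has a product Matérn covariance on $[0,1]^d$, $d\ge2$, and is observed exactly at $n$ independent uniform points. A sub-model may be any linear summary computed from its own group. It is proved that every aggregation, including nested Kriging, loses a power of $n$ when the group sizes and the number of aggregated values are at most $n^{1-\gamma}$, with $\gamma>0$ fixed. This holds for random groups and for cubic cells. For $d\ge3$ it also holds for every rule that allocates the points independently, and for k-means with centres stored in finite precision. The best exponent is determined in a range of cases. For the product exponential covariance and $\sqrt n$ scalar sub-models, the optimal integrated mean square error is, up to logarithms, $n^{-3/4}$ with random groups and $n^{-3/4-1/(4d)}$ with cubic cells, against $n^{-1}$ for full Kriging. Both rates are attained by a sum of corrected sub-models that uses no covariance between groups.

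## 1 Introduction

Kriging predicts a Gaussian process from finitely many of its values (Stein, 1999). In computer experiments, a standard choice of covariance is a product of univariate Matérn functions (Roustant et al., 2012).

Let $Y$ be a centered Gaussian process on $D=[0,1]^d$, $d\ge 2$, with covariance
$$k(x,z)=\prod_{j=1}^d k_j(x^j-z^j).$$
Superscripts denote coordinates. Each $k_j$ is a Matérn correlation function with smoothness $\nu>0$, so its spectral density is of order $(1+\omega^2)^{-\nu-1/2}$. The exponential covariance corresponds to $\nu=1/2$. The observation points $X=(z_1,\dots,z_n)$ are independent, uniform on $D$ and independent of $Y$. The observations are exact until Sect. 5. The full Kriging mean and variance are
$$M_{full}(x)=k(x,X)k(X,X)^{-1}Y(X),\qquad v_{full}(x)=k(x,x)-k(x,X)k(X,X)^{-1}k(X,x).$$

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. The notation $A\lesssim B$ means $A\le C(\log n)^CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. The symbol $\asymp$ denotes equality up to constant factors. Full Kriging satisfies
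$$\mathrm E\int_D v_{full}(x)\,dx\approx n^{-2ν}.\tag{1}$$
This order is classical for product covariances (Ritter, 2000; Lifshits and Zani, 2015), and a proof for the present design is included in Appendix D. The exponent does not depend on $d$.

Direct computation of $M_{full}$ takes $O(n^3)$ operations. Aggregation methods divide $X$ into groups $X_1,\dots,X_p$, build one sub-model per group and combine the predictions. Products of experts and Bayesian committee machines weight the sub-models by their variances (Hinton, 2002; Tresp, 2000; Deisenroth and Ng, 2015). Nested Kriging (Rullière et al., 2018) uses their best linear combination, which requires the covariances between groups and $O(n^2)$ operations per prediction. Variants are given by Nakai-Kasai and Tanaka (2022) and Chen and Tuo (2024).

The starting point of this article is the work of Bachoc et al. (2022). They proved that nested Kriging is consistent, while the usual covariance-free methods can be inconsistent. For the exponential covariance in dimension one, they showed that nested Kriging equals full Kriging exactly when the groups consist of consecutive points. They recommended clustering in general, and asked for cheap covariance-free methods with guarantees. Their results leave open how much accuracy is lost in several dimensions, and whether better groups or better sub-models can remove the loss.

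Rates for distributed methods have mainly been studied at a fixed noise level, where the results are largely positive. Suitably tuned local estimators keep the minimax rate under random splitting (Zhang et al., 2015; Hadji et al., 2022) and under spatial splitting (Szabó et al., 2023), if there are not too many groups. Liu et al. (2018) study how many groups averaging tolerates, including for additive models. Zhu and Lafferty (2018) prove lower bounds when the number of transmitted bits is limited. These results do not address exact observations, real-valued summaries and an aggregator that knows the whole design.

This article shows that, in the above setting and for broad classes of groups, the rate (1) is out of reach of aggregation. The lower bound applies to all linear sub-models built from their own group, and to every way of combining them. It is matched up to logarithms in a range of cases, including $\sqrt n$ random groups for all $\nu>0$ and $d\ge2$. When $d\ge2\nu+1$ and there are $\sqrt n$ random groups or cubic cells, the matching method needs no covariance between groups.

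Section 2 states the lower bound. Section 3 constructs the covariance-free method and gives the optimal rates. Section 4 discusses the choice of groups, including groups fitted to the design. Section 5 treats measurement errors and additive covariances, and Sect. 6 concludes. The proofs are in the appendix.

## 2 Aggregation of local sub-models

Each point $z_a$ receives a label $\ell_a\in\{1,\dots,p\}$, and the labelled design is independent of $Y$. The group $X_i$ is the list of the $n_i$ points with label $i$, together with their indices.

**Definition 1 (Local sub-models).** Local sub-models with $b\ge1$ outputs are random vectors
$$M_i(x)=\Lambda_i(x,X_i)\,Y(X_i),\qquad i=1,\dots,p,$$
where the $b\times n_i$ matrix $\Lambda_i(x,X_i)$ is a deterministic measurable function of $x$ and $X_i$.

The usual Kriging sub-models have $b=1$ and $\Lambda_i(x,X_i)=k(x,X_i)k(X_i,X_i)^{-1}$. The definition also covers universal Kriging, sub-models with a modified covariance, and predictions at $b$ inducing points. A sub-model need not be a predictor of $Y(x)$.

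Let $M(x)$ collect the $pb$ outputs. Given the labelled design, let $K_M(x)$ be its covariance matrix and $k_M(x)$ its covariance with $Y(x)$. The nested Kriging aggregation is
$$M_{\mathcal A}(x)=k_M(x)^\top K_M(x)^{+}M(x),\qquad v_{\mathcal A}(x)=k(x,x)-k_M(x)^\top K_M(x)^{+}k_M(x),$$
where $+$ denotes the pseudo-inverse. By Gaussianity, $M_{\mathcal A}(x)$ is the conditional mean of $Y(x)$ given $M(x)$ and the labelled design. A lower bound on $v_{\mathcal A}(x)$ therefore applies to every aggregation of $M(x)$, whether linear or not, and with any number of layers.

**Definition 2 (Allocations).** In the three following cases, the pairs $(z_a,\ell_a)$, $a=1,\dots,n$, are independent.

- **(R)** *Random groups.* Each $\ell_a$ is independent of $z_a$. Deterministic labels are allowed, which covers random splits into groups of prescribed sizes.
- **(C)** *Cubic cells.* Here $p=g^d$, the domain is cut into cubes of side $1/g$, and $\ell_a$ is the cube containing $z_a$.
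- **(G)** *General rule.* Here $d\ge3$, and the distribution of $\ell_a$ given $z_a$ is arbitrary.

Case (G) contains every partition of $D$ into fixed measurable regions, connected or not.

**Proposition 1 (Lower bound for all aggregations).** *Let $n\ge2$ and consider an allocation (R), (C) or (G). Let $m$ satisfy $\mathrm P(\max_i n_i\le m)\ge0.9$. Set $q=m+pb$ and*
$$Q=\begin{cases}q&\text{in case (R)},\\ pb+m\,p^{1/d}&\text{in case (C)},\\ n^{1/(d-1)}\,q^{(d-2)/(d-1)}&\text{in case (G)}.\end{cases}$$
*Assume $Q\le n$, and define*
$$\kappa=\min(d,2\nu+1),\qquad N=n^{1/\kappa}Q^{1-1/\kappa}.\tag{2}$$
*There is $c>0$, depending only on $k$, such that the following holds. For all local sub-models with $b$ outputs and every $x\in D$, with probability at least $1/2$,*
$$v_{\mathcal A}(x)\ge\begin{cases}c\,N^{-2\nu}&\text{if } d\ne2\nu+1,\\ c\,N^{-2\nu}(\log n)^{-2}&\text{if } d=2\nu+1.\end{cases}$$

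In view of (1), the $n$ observations are worth at most about $N$ observations after aggregation. If the group sizes and $pb$ are at most $n^{1-\gamma}$, then $n/N$ is at least a positive power of $n$. In case (C) this follows by taking $m=2n/p$. In cases (R) and (G), keeping the exponent in (1) requires $m+pb\ge n^{1-o(1)}$. Either one sub-model or the aggregation step must then have nearly the size of the original problem.

The proof is given in Appendix A, and its idea is as follows. The process has a component that varies with the first coordinate alone. To resolve it at scale $1/N$, a predictor must use the roughly $n/N$ points with $|z_a^1-x^1|<1/N$. Their other coordinates are scattered, and the effects of these coordinates must be removed. The group of $z_a$ is too small to do this accurately. The other groups hold the required observations, but they do not know where $z_a$ is, so they do not know what to report.

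**Remark 1.** The bound does not follow from counting the transmitted values. If the groups knew the whole design, each could send its part of the sum $M_{full}(x)$, and nothing would be lost with $b=1$. The randomness of the design and the locality in Definition 1 are both essential.

## 3 Covariance-free aggregation and optimal rates

In this section $b=1$ and $p\asymp n^\alpha$, with $\alpha\in(0,1)$ fixed. The allocation is either (R) with uniformly distributed labels, or (C). Let $\pi_i(z)=\mathrm P(\ell_a=i\mid z_a=z)$, and set
$$Q_0=n/p\quad\text{in case (R)},\qquad Q_0=n/p^{1-1/d}\quad\text{in case (C)}.$$
By Lemma 4 below, one Kriging sub-model has mean square error $\lesssim Q_0^{-2\nu}$ on the region occupied by its group.

### 3.1 A sum of corrected sub-models

Let $R_l$ be the orthogonal projector of $L^2([0,1])$ onto the functions that are polynomials of degree at most $\lfloor\nu\rfloor$ on each dyadic interval of length $2^{-l}$. Put $\Delta_0=R_0$ and $\Delta_l=R_l-R_{l-1}$. The hyperbolic cross projector is
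$$P_J=\sum_{l_1+\dots+l_d\le J}\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d},$$
and $K_J(x,z)$ denotes its kernel.

Let $\widehat Y_i$ be the Kriging predictor built from the points of $X_i$ with index $a\le n/2$. With $n'=\lceil n/2\rceil$, define
$$M_i(x)=\int_D\pi_i(z)K_J(x,z)\widehat Y_i(z)\,dz+\frac1{n'}\sum_{a>n/2,\ \ell_a=i}K_J(x,z_a)\big(Y(z_a)-\widehat Y_i(z_a)\big).\tag{3}$$
These sub-models are local, and they are aggregated by summation. The correction in (3) is a control variate step of the kind used by Wasilkowski and Woźniakowski (2007) and Krieg (2019), here carried out inside each group.

**Proposition 2 (Rate of the covariance-free aggregation).** *In the setting of this section, choose $2^J\asymp(nQ_0^{2\nu})^{1/(2\nu+1)}$. Then the sub-models (3) satisfy*
$$\mathrm E\int_D\Big(Y(x)-\sum_{i=1}^pM_i(x)\Big)^2dx\lesssim\big(nQ_0^{2\nu}\big)^{-2\nu/(2\nu+1)}.$$

The only linear systems to solve are those of the groups, as for a product of experts. The function $K_J(x,\cdot)$ is a sum of $O(J^d)$ products of univariate functions, and $\pi_i$ and $k(z_a,\cdot)$ are products too. After training, one prediction thus requires $O(n(\log n)^d)$ univariate integrals and evaluations. On the other hand, (3) uses the distribution of the design, and the resulting predictor need not interpolate.

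### 3.2 Optimal rates

Let $\mathcal E_n$ be the infimum of $\mathrm E\int_Dv_{\mathcal A}(x)\,dx$ over all local sub-models with one output.

**Proposition 3 (Optimal rate of aggregation).** *In the setting of this section, with $\kappa=\min(d,2\nu+1)$,*
$$\mathcal E_n\approx\Big(n^{1/\kappa}\,(p+Q_0)^{1-1/\kappa}\Big)^{-2\nu}$$
*in each of the following situations:*

1. *allocation (R) and $d\ge2\nu+1$;*
2. *allocation (R) and $\alpha\ge1/2$;*
3. *allocation (C), $d\ge2\nu+1$ and $\alpha\le d/(2d-1)$.*

*If $d\ge2\nu+1$ and $p=O(Q_0)$, this rate is attained by the sum of the sub-models (3).*

The second situation covers all $\nu$ and $d\ge2$ throughout the range $1/2\le\alpha\le2/3$, where nested Kriging has quadratic cost. Under the conditions of the last statement, the covariance-free method is at least as accurate as nested Kriging, up to logarithms. It is not claimed that nested Kriging with the usual sub-models attains $\mathcal E_n$.

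## 4 Influence of the group choice

### 4.1 Rules fixed in advance

Consider about $\sqrt n$ groups of size $O(\sqrt n)$, with $b=1$. The table gives the exponent $e$ for which the best integrated error is $n^{-e}$, up to logarithms.

| | $\nu=1/2$, $d\ge2$ | $\nu=5/2$, $d=6$ |
|---|---|---|
| Full Kriging | $1$ | $5$ |
| Random groups | $3/4$ | $35/12\simeq2.92$ |
| Cubic cells | $3/4+1/(4d)$ | $235/72\simeq3.26$ |
| Any rule (G), $d\ge3$ | at most $3/4+1/(4(d-1))$ | at most $10/3\simeq3.33$ |

In these examples, with optimal sub-models, cubic cells improve on random groups by a power of $n$. This supports the recommendation of Bachoc et al. (2022). For $\nu=1/2$, no rule (G) improves on their exponent by more than $1/(4d(d-1))$. However, the gain from any such rule tends to zero as $d$ grows, whereas the loss with respect to full Kriging does not.

### 4.2 Rules fitted to the design

A clustering algorithm looks at all the points, so its labels need not be independent. The next result allows this, with an exponent that is not claimed to be sharp.

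**Proposition 4 (Groups fitted to the design).** *Let $d\ge3$ and $\gamma\in(0,1)$. Let $\mathcal R_n$ be a deterministic family of at most $\exp(n^{1-\gamma})$ measurable maps $D\to\{1,\dots,p\}$. Each map comes with its own local sub-models with $b$ outputs. Select $\rho\in\mathcal R_n$ as any measurable function of $X$, and set $\ell_a=\rho(z_a)$. Assume that $pb\le n^{1-\gamma}$ and $\mathrm P(\max_in_i\le n^{1-\gamma})\to1$. Then, for $n$ large enough,*
$$\mathrm E\int_Dv_{\mathcal A}(x)\,dx\ge c\,n^{-2\nu(1-\delta)},\qquad\delta=\frac{\gamma}{4\nu+7+3/\nu}.$$

Consider for instance the nearest-centre rules whose $p$ centres are stored with $(\log n)^2$ binary digits per coordinate. There are at most $\exp(pd(\log n)^2)$ of them. Hence, if $pb$ and the cluster sizes are polynomially smaller than $n$, nested Kriging on k-means clusters loses a power of $n$, however these centres are optimized.

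## 5 Extensions

### 5.1 Measurement errors

Suppose that the observations are $Y(z_a)+\varepsilon_a$. The errors are independent $\mathcal N(0,\eta)$ variables, independent of everything else, and $\eta\in[0,1]$ may depend on $n$. The noisy values replace the exact ones in Definition 1 and in (3), and all Kriging predictors take $\eta$ into account.

**Proposition 5 (Aggregation acts as a nugget effect).** *Consider the setting of Sect. 3, with $d\ge2\nu+1$ and $p=O(Q_0)$. Let $\beta=2\nu/(2\nu+1)$. Uniformly in $\eta\in[0,1]$,*
$$\mathrm E\int_Dv_{full}(x)\,dx\approx\Big(\frac{\eta+n^{-2\nu}}n\Big)^{\beta},\qquad\mathcal E_n\approx\Big(\frac{\eta+Q_0^{-2\nu}}n\Big)^{\beta}.$$
*The second rate is attained by the sum of the sub-models (3), for a suitable $J$.*

In this setting, splitting the data has the same effect on the rate as adding a measurement error of variance $Q_0^{-2\nu}$. The full rate can be kept, up to logarithms, if and only if $\eta\gtrsim Q_0^{-2\nu}$. This agrees with the positive results known at a fixed noise level.

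### 5.2 Additive and ANOVA covariances

All the propositions remain true for
$$k(x,z)=\sum_{A\subset\{1,\dots,d\}}\sigma_A^2\prod_{j\in A}k_j(x^j-z^j),$$
provided that each coordinate belongs to some $A$ with $\sigma_A>0$. Indeed, besides its boundedness, the proofs use the covariance only through (5) and Lemma 3 below. The first holds because the reproducing kernel Hilbert space of a sum contains that of each term. The second holds term by term. The loss is thus already present for additive processes.

## 6 Concluding remarks

For product Matérn covariances and exact observations at uniform random points, the consistency of nested Kriging cannot be strengthened to rate optimality with groups of the types and sizes considered here. The cause is that each sub-model is built without seeing the other groups. In the range where (3) is optimal, the covariances between groups do not improve the exponent.

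Several questions remain open. The optimal exponent is not determined outside the cases of Proposition 3, and general rules are not covered when $d=2$. Proposition 4 does not allow a search over all $p^n$ labellings. Overlapping groups and isotropic covariances are not treated. Finally, Remark 1 suggests studying methods in which the groups exchange some locations before forming their sub-models.

## A Proof of Proposition 1

The notation $|\cdot|$ stands for the Euclidean norm, the cardinality or the Lebesgue measure, according to the argument. In this appendix, constants depend only on $k$.

### A.1 Preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Write $M_{\mathcal A}(x)=\sum_aw_aY(z_a)$. The reproducing property and the Cauchy–Schwarz inequality give
$$\Big|f(x)-\sum_aw_af(z_a)\Big|\le v_{\mathcal A}(x)^{1/2}\,\|f\|_{\mathcal H},\qquad f\in\mathcal H.\tag{4}$$
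The restriction of $w$ to group $i$ lies in the row space of $\Lambda_i(x,X_i)$. Hence $v_{\mathcal A}(x)\ge\|f\|_{\mathcal H}^{-2}$ whenever $f(x)=1$ and $\Lambda_i(x,X_i)f(X_i)=0$ for all $i$. We construct such a function.

Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\sum_{l\in\mathbb Z}\psi(y-l)^2=1$. In particular $\psi(0)=1$ and $\int\psi^2=1$. For $L\ge1$, $y_0\in\mathbb R$ and a finitely supported sequence $u$,
$$\Big\|z\mapsto\sum_lu_l\,\psi\big(L(z^j-y_0)-l\big)\Big\|_{\mathcal H}\le CL^\nu|u|.\tag{5}$$
Indeed, the univariate function has $H^s(\mathbb R)$ norm at most $CL^{s-1/2}|u|$. This holds for integer $s$ because the supports have bounded overlap, and then for $s=\nu+1/2$ by interpolation. Moreover, $\mathcal H$ is the tensor product of $d$ spaces norm-equivalent to $H^{\nu+1/2}([0,1])$, which contain the constants.

For integers $t\ge0$ and $y\in[0,1]$, put
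$$L_t=2^t\lceil Q\rceil,\qquad F_t=2^{-t(d-1)},\qquad e_t(y)=\big(\psi(L_ty-l)\big)_{l=0,\dots,L_t}.$$
At most two entries of $e_t(y)$ are nonzero. Thus, for any matrix $G$ with Frobenius norm $\|G\|_F$,
$$|e_t(y)|=1,\qquad\int_0^1|Ge_t(y)|^2dy\le2\|G\|_F^2/L_t.\tag{6}$$

Let $r=n/N=(n/Q)^{1-1/\kappa}$. In all three cases $q\le Q\le n$, so $1\le r\le n/q$. Since $n\le pm$, it follows that
$$rpb\le n,\qquad rb\le m.\tag{7}$$

Let $f_0(z)=\psi(N(z^1-x^1))$ and $I=\{a:|z_a^1-x^1|<1/N\}$. Then $\mathrm E|I|\le2r$. With probability at least $0.8$, we have $|I|\le20r$ and each group has at most $m$ indices outside $I$.

From now on we condition on $I$ and on $(z_a,\ell_a)_{a\notin I}$, and assume that this event holds. The pairs $\zeta_a=(z_a,\ell_a)$, $a\in I$, remain independent, and $(z_a^2,\dots,z_a^d)$ is uniform on $[0,1]^{d-1}$. Whatever their values, each group has at most $21m$ points. The symbols $\mathrm E_a$ and $\mathrm P_a$ denote integration over $\zeta_a$ alone.

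### A.2 Exceptional sets

Fix $a\in I$ and write $\zeta_a=(z,\ell)$. A *reduced sample* is obtained by deleting the index $a$, and possibly one other index of $I$. Let $\widetilde X_i$ be its groups.

Fix $j\in\{2,\dots,d\}$ and $t\ge0$. Let $G_i$ be the matrix with rows $e_t(\tilde z^j)^\top$, $\tilde z\in\widetilde X_i$. Define two kinds of subspaces of $\mathbb R^{L_t+1}$:

- $V_0$ is spanned by $e_t(x^j)$ and the rows of all the matrices $\Lambda_i(x,\widetilde X_i)G_i$;
- for $i=1,\dots,p$, $V_i$ is spanned by $V_0$ and the rows of $G_i$.

Let $\Pi_i$ be the orthogonal projector onto $V_i$, and let $\lambda_i(y)=|\Pi_ie_t(y)|^2$. These objects do not depend on $\zeta_a$.

Let $W_i$ be the set where the conditional density of $z^j$ given $\ell=i$ exceeds $L_t/(rb)$, with $W_i=\emptyset$ if this label has probability zero. Then $|W_i|\le rb/L_t$, and $W_i$ does not depend on the reduced sample. Put
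$$B_0=\{\lambda_0>1/4\},\qquad B_i=W_i\cup\{\lambda_i-\lambda_0>1/4\}\quad(i\ge1).$$
The projectors $\Pi_0$ and $\Pi_i-\Pi_0$ have ranks at most $pb+1$ and $|\widetilde X_i|$. Markov's inequality, (6) and (7) give
$$|B_0|\le\frac{Cpb}{L_t},\qquad|B_i|\le\frac{Cm}{L_t}\quad(i\ge1),\qquad\sum_{i=1}^p|B_i|\le\frac{Cn}{L_t}.\tag{8}$$
When two reduced samples are compared, we replace each of these sets by the union of its two versions, which preserves (8).

Superscripts $j,t$ are added when needed. Let $\mathcal B^{j,t}$ be the event $\{z^j\in B_0^{j,t}\cup B_\ell^{j,t}\}$.

**Lemma 1.** *Let $h_1,\dots,h_p\ge0$ be functions on $[0,1]$ that do not depend on $\zeta_a$, with $\int h_i\le Cb/L_t$. With $j$ and $j'$ ranging over $\{2,\dots,d\}$,*

*(i)* $\ \mathrm P_a\big(\bigcap_{j'}\mathcal B^{j',t}\big)\le CF_t$;

*(ii)* $\ \mathrm E_a\big[h_\ell(z^j)\,\mathbf 1\{\bigcap_{j'\ne j}\mathcal B^{j',t}\}\big]\le CF_t/r$;

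*(iii)* $\ \mathrm E_a\big[h_\ell(z^j)\,\mathbf 1\{z^j\notin W_\ell^{j,t}\}\big]\le C/r$.

*Proof.* For (iii), condition on $\ell$ and bound the density by $L_t/(rb)$. We prove (i) and (ii) in each case.

*Case (R).* Given $\ell$, the coordinates $z^2,\dots,z^d$ are independent and uniform. Each event $\mathcal B^{j',t}$ has probability at most $Cq/L_t\le C2^{-t}$. The mean of $h_\ell(z^j)$ is at most $Cb/L_t\le C2^{-t}/r$, by (7). Multiplying these bounds gives both claims.

*Case (C).* Given $\ell=i$, the coordinates $z^2,\dots,z^d$ are independent and uniform on the sides $A_i^2,\dots,A_i^d$ of the cube. Hence
$$\mathrm P_a(\mathcal B^{j',t}\mid\ell=i)\le g\,|B_0^{j',t}\cap A_i^{j'}|+Cgm/L_t.$$
The right side depends on $i$ only through $A_i^{j'}$. The sides $A_\ell^2,\dots,A_\ell^d$ are independent and uniform among the $g$ possible intervals. The mean of the right side is therefore at most $C(pb+gm)/L_t\le C2^{-t}$. Also,
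$$\mathrm E_a[h_\ell(z^j)\mid\ell]\le Cgb/L_t\le C2^{-t}/r,$$
because $grb\le gm\le Q$. Multiplying again gives both claims.

*Case (G).* We take a union over the labels and use only the uniform distribution of $(z^2,\dots,z^d)$. On the event in (i), one of two things happens. Either every coordinate lies in its set $B_0$, or, for some $i$, one coordinate lies in its set $B_i$ and the others lie in their sets $B_0\cup B_i$. By (8), the probability is at most
$$C\,\frac{q^{d-1}+nq^{d-2}}{L_t^{d-1}}\le C\,\frac{Q^{d-1}}{L_t^{d-1}}\le CF_t.$$
Similarly, the expectation in (ii) is at most
$$\sum_{i=1}^p\Big(\frac{Cq}{L_t}\Big)^{d-2}\int h_i\le C\,\frac{pb}{n}\,F_t\le CF_t/r.\qquad\square$$

### A.3 Construction of the function

Use the reduced sample in which only $a$ is deleted. For each $(j,t)$, write $\lambda=\lambda_\ell^{j,t}(z^j)$. If $z^j\in W_\ell^{j,t}$, set $u^{j,t}=0$ and $\theta^{j,t}=1$. Otherwise, set
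$$u^{j,t}=\frac{(\mathrm{Id}-\Pi_\ell^{j,t})\,e_t(z^j)}{\max(1/2,\,1-\lambda)},\qquad\theta^{j,t}=\max(0,\,2\lambda-1).$$
In both cases,
$$u^{j,t}\perp V_\ell^{j,t},\qquad|u^{j,t}|\le2,\qquad\langle u^{j,t},e_t(z^j)\rangle=1-\theta^{j,t},\qquad0\le\theta^{j,t}\le\mathbf 1\{\mathcal B^{j,t}\}.$$

Put $\Theta_t=\prod_{j=2}^d\theta^{j,t}$ and $\Theta_{-1}=1$. By Lemma 1(i), $\mathrm P_a(\Theta_t\ne0)\le CF_t$. We can thus fix an integer $T\ge0$ with $2^{T(d-1)}\le Cr$ and $\mathrm P_a(\Theta_T\ne0)\le1/(200r)$. For $0\le t\le T$, define
$$c_a^{j,t}=\Theta_{t-1}\prod_{s=t+1}^T(1-\Theta_s)\prod_{2\le j'<j}\theta^{j',t}\;u^{j,t},$$
and let
$$\varphi_a(y)=\sum_{t=0}^T\sum_{j=2}^d\langle c_a^{j,t},e_t(y^j)\rangle,\qquad y\in D.$$

Since $c_a^{j,t}\perp V_{\ell_a}^{j,t}$, the function $\varphi_a$ vanishes at $x$ and at the other points of the group of $z_a$. It also satisfies $\Lambda_i(x,X_i)\varphi_a(X_i)=0$ for $i\ne\ell_a$. Locality is used here: deleting $a$ does not change the sub-models of the other groups.

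At $z_a$, the sums over $j$ and then over $t$ telescope:
$$\varphi_a(z_a)=\sum_{t=0}^T\Theta_{t-1}\prod_{s=t}^T(1-\Theta_s)=1-\Theta_T.$$
So $\varphi_a(z_a)=1$ for all $a\in I$, with conditional probability at least $0.9$. Define
$$f=f_0-\sum_{a\in I}f_0(z_a)\,\varphi_a.$$
On that event, $f_0-\sum_{a\in I,\ \ell_a=i}f_0(z_a)\varphi_a$ vanishes on $X_i$, and the remaining terms of $f$ are annihilated by the $i$-th sub-model. Hence $f(x)=1$ and $\Lambda_i(x,X_i)f(X_i)=0$ for all $i$.

### A.4 Norm of the function

The functions $\varphi_a$ are dependent, but their sum can be bounded as if they were orthogonal. We use an inequality of the type introduced by Efron and Stein (1981). Write $\|\xi\|_2=(\mathrm E|\xi|^2)^{1/2}$.

**Lemma 2.** *Let $\xi_a$, $a\in I$, be square integrable vector functions of the independent variables $(\zeta_a)_{a\in I}$. For $a'\ne a$, let $\xi_a^{(a')}$ be another such function that does not depend on $\zeta_{a'}$. Then*
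$$\Big\|\sum_a\xi_a\Big\|_2\le\sum_a\|\mathrm E_a\xi_a\|_2+\Big(\sum_a\|\xi_a\|_2^2+\sum_{a\ne a'}\|\xi_a-\xi_a^{(a')}\|_2^2\Big)^{1/2}.$$

*Proof.* The operators $\mathrm D_a=\mathrm{Id}-\mathrm E_a$ are commuting orthogonal projectors in $L^2$. For $a\ne a'$,
$$\mathrm E\langle\mathrm D_a\xi_a,\mathrm D_{a'}\xi_{a'}\rangle=\mathrm E\langle\mathrm D_{a'}\xi_a,\mathrm D_a\xi_{a'}\rangle\le\tfrac12\|\mathrm D_{a'}\xi_a\|_2^2+\tfrac12\|\mathrm D_a\xi_{a'}\|_2^2.$$
Moreover, $\mathrm D_{a'}\xi_a=\mathrm D_{a'}(\xi_a-\xi_a^{(a')})$. Expand $\|\sum_a\mathrm D_a\xi_a\|_2^2$ and use $\xi_a=\mathrm E_a\xi_a+\mathrm D_a\xi_a$. $\square$

Fix $(j,t)$ and let $\xi_a=f_0(z_a)c_a^{j,t}$. Let $\xi_a^{(a')}$ be the same vector computed from the reduced sample in which both $a$ and $a'$ are deleted. We claim that
$$\mathrm E_a|\xi_a|^2\le CF_t,\qquad|\mathrm E_a\xi_a|^2\le CF_t/r,\qquad\mathrm E_a|\xi_a-\xi_a^{(a')}|^2\le CF_t/r.\tag{9}$$

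*First bound.* We have $|\xi_a|\le2\Theta_{t-1}$. This is enough for $t=0$, and Lemma 1(i) applies for $t\ge1$.

*Second bound.* For functions $h_i$ as in Lemma 1 and any $j'\ge2$,
$$\mathrm E_a\big[\Theta_{t-1}\,h_\ell(z^{j'})\,\mathbf 1\{z^{j'}\notin W_\ell^{j',t}\}\big]\le CF_t/r.\tag{10}$$
This follows from (iii) if $t=0$, and from (ii) at level $t-1$ otherwise.

Let $v$ be a unit vector that does not depend on $\zeta_a$. Take $h_i(y)=\langle e_t(y),(\mathrm{Id}-\Pi_i^{j,t})v\rangle^2$, so that $\int h_i\le2/L_t$ by (6). Then (10) gives
$$\langle\mathrm E_a\xi_a,v\rangle^2\le\mathrm E_a\langle\xi_a,v\rangle^2\le CF_t/r.$$
It remains to choose $v$ parallel to $\mathrm E_a\xi_a$.

*Third bound.* Mark with a bar the objects computed after $a'$ is also deleted. This deletion changes one sub-model and removes one point. Thus $V_i$ and $\bar V_i$ contain a common subspace of codimension at most $b+1$ in each, which gives $\|\Pi_i-\bar\Pi_i\|_F^2\le2(b+1)$. By (6), the functions
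$$h_i^{j',s}(y)=\big|(\Pi_i^{j',s}-\bar\Pi_i^{j',s})\,e_s(y)\big|^2$$
have integral at most $8b/L_s$.

We have $|\lambda_i-\bar\lambda_i|\le h_i^{1/2}$, and the map $\lambda\mapsto1/\max(1/2,1-\lambda)$ is $4$-Lipschitz. Therefore
$$|u^{j',s}-\bar u^{j',s}|+|\theta^{j',s}-\bar\theta^{j',s}|\le8\,h_\ell^{j',s}(z^{j'})^{1/2}\,\mathbf 1\{z^{j'}\notin W_\ell^{j',s}\}.\tag{11}$$
Replacing the factors of $\Theta_s$ one at a time gives
$$|\Theta_s-\bar\Theta_s|\le8\sum_{j'}h_\ell^{j',s}(z^{j'})^{1/2}\,\mathbf 1\Big\{\bigcap_{j''\ne j'}\mathcal B^{j'',s}\Big\}.$$
By Lemma 1(ii), $\mathrm E_a|\Theta_s-\bar\Theta_s|^2\le CF_s/r$. Finally, the definition of $c_a^{j,t}$ yields
$$|c_a^{j,t}-\bar c_a^{j,t}|\le2\sum_{s=\max(t-1,0)}^T|\Theta_s-\bar\Theta_s|+2\,\Theta_{t-1}\sum_{j'}\big(|u^{j',t}-\bar u^{j',t}|+|\theta^{j',t}-\bar\theta^{j',t}|\big).$$
Under $\mathrm P_a$, the first sum has $L^2$ norm at most $C(F_t/r)^{1/2}$, because $F_s$ decreases geometrically. The second term has the same bound, by (10) and (11). This proves (9).

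Since $|I|\le20r$, Lemma 2 and (9) give $\|\sum_a\xi_a\|_2\le C(rF_t)^{1/2}$. By (5),
$$\mathrm E\|f\|_{\mathcal H}\le CN^\nu+CQ^\nu r^{1/2}\sum_{t=0}^T2^{t(\nu-(d-1)/2)}.$$
The last term is at most $CQ^\nu r^{1/2}$ if $d>2\nu+1$, and at most $CQ^\nu r^{\nu/(d-1)}$ if $d<2\nu+1$. In both cases this equals
$$C\big(Qr^{1/(\kappa-1)}\big)^\nu=CN^\nu.$$
If $d=2\nu+1$, there is an additional factor $T+1\le C\log n$.

By Markov's inequality, $\|f\|_{\mathcal H}$ is at most ten times this bound with conditional probability at least $0.9$. All the required events hold together with probability at least $0.8\times0.8>1/2$. The proposition follows from (4). $\square$

## B Proofs for Sect. 3

In this appendix, $\|\cdot\|$ is the $L^2$ norm on the unit interval or cube. For a cube $x_0+g^{-1}D\subset D$, let $Y_g(u)=Y(x_0+u/g)$, $u\in D$. The two lemmas use standard approximation arguments.

**Lemma 3.** *There is $C_0\ge1$ such that $K_J(z,z)\le\Gamma_J:=C_02^J(J+1)^{d-1}$ for all $z$. Moreover,*
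$$\mathrm E\|Y_g-P_JY_g\|^2\le C(g2^J)^{-2\nu}(J+1)^{d-1}.$$

*Proof.* On the diagonal, the kernel of $\Delta_l$ lies between zero and that of $R_l$, which is at most $C2^l$. Summing the products gives the first claim.

By Taylor's formula, the function $y\mapsto\exp(\mathrm i\omega y/g)$ is at distance at most $C\min(1,|\omega|/(g2^l))^{\lfloor\nu\rfloor+1}$ from the range of $R_l$. Let $U_j$ be a centered process with covariance $k_j(\cdot/g)$. Integrate the square of this bound against the spectral density of $k_j$. Since $\lfloor\nu\rfloor+1>\nu$, this gives
$$\mathrm E\|\Delta_lU_j\|^2\le C(g2^l)^{-2\nu}\quad(l\ge1),\qquad\mathrm E\|\Delta_0U_j\|^2\le1.$$
As the covariance is a product,
$$\mathrm E\|(\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d})Y_g\|^2=\prod_j\mathrm E\|\Delta_{l_j}U_j\|^2.$$
Sum over $l_1+\dots+l_d>J$, noting that each such term has at least one $l_j\ge1$. $\square$

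**Lemma 4.** *Let $1\le g\le n$. Observe $Y$, with error variance $\eta\ge0$, at $\mu\le n$ independent uniform points of a cube of side $1/g$. If $\Gamma_J\le\mu/((32\nu+8)\log n)$, then the Kriging variance, averaged over the cube and over the points, is at most*
$$C(g2^J)^{-2\nu}(J+1)^{d-1}+C\eta\,\Gamma_J/\mu.$$
*In particular, this average is $\lesssim(g\mu)^{-2\nu}+\eta$ if $\mu\ge n^\epsilon$ for a fixed $\epsilon>0$.*

*Proof.* Kriging is at least as accurate as least squares, which we analyse as in Cohen et al. (2013). Rescale the points to $u_1,\dots,u_\mu\in D$. Let $\phi$ be the vector formed by an orthonormal basis of the range of $P_J$. Then $|\phi(u)|^2\le\Gamma_J$, and the dimension of $\phi$ is at most $\Gamma_J\le n$. Put
$$Z=Y_g-P_JY_g,\qquad G=\frac1\mu\sum_a\phi(u_a)\phi(u_a)^\top,\qquad s=\frac1\mu\sum_a\phi(u_a)\big(Z(u_a)+\varepsilon_a\big).$$
Given $Y$, the terms of $s$ are independent and centered. Hence $\mathrm E|s|^2\le(\Gamma_J/\mu)(\mathrm E\|Z\|^2+\eta)$.

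We use the following matrix Chernoff bound (Tropp, 2012). Consider independent positive semidefinite matrices of size $n_0$ and norm at most $B$, whose sum has mean $\mathrm{Id}$. The sum has an eigenvalue below $1/2$ with probability at most $n_0\exp(-1/(8B))$.

With $B=\Gamma_J/\mu$, this probability is at most $n^{-4\nu}\le(g2^J)^{-2\nu}$ for the matrix $G$. On that event, predict zero. Otherwise, the squared error of least squares is $\|Z\|^2+|G^{-1}s|^2\le\|Z\|^2+4|s|^2$. Lemma 3 gives the first claim. For the second, take the largest admissible $J$. $\square$

*Proof of Proposition 2.* Condition on $Y$ and on the labelled points with $a\le n/2$. The variables
$$K_J(x,z_a)\,(Y-\widehat Y_{\ell_a})(z_a),\qquad a>n/2,$$
are independent, with mean $\sum_i\int\pi_i(z)K_J(x,z)(Y-\widehat Y_i)(z)\,dz$. As $\sum_i\pi_i=1$, the conditional mean of $\sum_iM_i(x)$ is $P_JY(x)$.

Bound the variance by the second moment and use $\int K_J(x,z)^2dx=K_J(z,z)$. This gives
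$$\mathrm E\Big\|Y-\sum_iM_i\Big\|^2\le\mathrm E\|Y-P_JY\|^2+\frac{\Gamma_J}{n'}\,\mathrm E\big[(Y-\widehat Y_{\ell_n})(z_n)^2\big].\tag{12}$$
Given the labels, the points of a group are independent and uniform on $D$ in case (R), and on its cube in case (C). Each $\widehat Y_i$ uses at least $n/(4p)$ points, except with probability at most $\exp(-cn/p)$. By Lemma 4, the last expectation in (12) is $\lesssim Q_0^{-2\nu}$. The error is thus $\lesssim2^{-2\nu J}+2^JQ_0^{-2\nu}/n$, and the stated $J$ balances the two terms. $\square$

*Proof of Proposition 3.* By Chernoff's inequality, $m=2n/p$ is admissible in Proposition 1 for large $n$. Then $Q\asymp p+Q_0=o(n)$. Integrating that proposition over $x$ gives the lower bound.

If $d\ge2\nu+1$ and $p=O(Q_0)$, Proposition 2 gives the matching upper bound. This covers situation 3, and situation 1 with $\alpha\le1/2$. It remains to treat (R) with $\alpha\ge1/2$, where $Q\asymp p$.

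Suppose first that $d\ge2\nu+1$. Each of the first $\lfloor p/2\rfloor$ groups outputs its first observation, and $\widehat Y$ denotes the Kriging predictor built from these. Each other group outputs $\sum_{\ell_a=i}K_J(x,z_a)Y(z_a)$. Except with probability smaller than any power of $1/n$, the first groups are nonempty and the others contain $n''\ge n/4$ points in total. The predictor
$$P_J\widehat Y(x)+\frac1{n''}\sum_{\ell_a>\lfloor p/2\rfloor}K_J(x,z_a)\,(Y-\widehat Y)(z_a)$$
is a linear combination of the outputs, with coefficients depending on the design. Given the labels, the argument for (12) bounds its error by $\lesssim2^{-2\nu J}+2^Jp^{-2\nu}/n$. Taking $2^J\asymp(np^{2\nu})^{1/(2\nu+1)}$ gives the result.

Suppose now that $d<2\nu+1$. Cut $D$ into cubes of side $1/g$, with $g=\lfloor(n/(p\log^2n))^{1/d}\rfloor$. Each group outputs its first observation in the cube containing $x$, or zero if there is none. For a given cube, all groups have such an observation, except with probability at most $p\exp(-\log^2n)$. Given the labels and the cube memberships, the $p$ selected points are independent and uniform on the cube. By Lemma 4, the error is $\lesssim(gp)^{-2\nu}\approx(n^{1/d}p^{1-1/d})^{-2\nu}$. $\square$

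## C Proof of Proposition 4

In this appendix, $N=\lceil n^{1-\delta}\rceil$, $r=n/N$ and $h=n^{-1-\delta}$. Call $x$ *easy* if $v_{\mathcal A}(x)\le c_0^2N^{-2\nu}$, for a small constant $c_0$ chosen below.

**Step 1: regularity of the design.** With probability tending to one, the following three properties hold.

(a) The selected groups have at most $n^{1-\gamma}$ points.

(b) In each coordinate, every interval of length $l\ge1/N$ contains at most $Cnl$ points.

(c) In each of the coordinates 1 and 2, sort the points and cut them into blocks at the gaps larger than $h$. Form the bipartite multigraph whose vertices are the blocks, each point being an edge between its two blocks. Then every component is a tree with fewer than $s_0=\lceil1/\delta\rceil+2$ edges.

Property (a) is assumed, and (b) follows from Chernoff's inequality on a grid of mesh $1/N$.

For (c), call *link* a pair of points at distance at most $h$ in a specified coordinate, 1 or 2. A component with at least $s_0$ edges contains $s_0$ points connected by a tree of links. This has probability at most $Cn^{s_0}h^{s_0-1}\to0$. A component with $s<s_0$ edges that is not a tree has at most $s$ blocks. The consecutive points in these blocks give at least $2s-s=s$ links, which form a forest in each coordinate. This has probability at most $C(nh)^s\to0$.

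We work on the event (a)–(c) in Steps 2 to 4.

**Step 2: size of the weights.** Let $x$ be easy, with weights $w$ as in (4). For a block $B$, let $\sigma_B=\sum_{a\in B}w_a$. Fix $j\in\{1,2\}$, and let $\sigma$ be the vector of these sums over the blocks of coordinate $j$.

Choose smooth functions $\chi_B$ with values in $[0,1]$, equal to one on the convex hull of $B$ and supported within $h/2$ of it. They can be chosen with derivatives of order $i$ bounded by $C_ih^{-i}$. Their supports are disjoint and of length at most $Ch$. As for (5), the function $f(z)=\sum_B\sigma_B\chi_B(z^j)$ satisfies $\|f\|_{\mathcal H}\le Ch^{-\nu}|\sigma|$. Also, $|f(x)|\le|\sigma|$ and $\sum_aw_af(z_a)=|\sigma|^2$. By (4),
$$|\sigma|\le1+C(Nh)^{-\nu}\le Cr^{2\nu}.$$
In a bipartite tree, $w_a$ is a signed sum of the $\sigma_B$ on one side of the edge $a$. The trees have bounded size, so $|w|^2\le Cr^{4\nu}$.

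**Step 3: an easy target forces coincidences.** Apply (4) to $\psi(N(z^1-x^1))$. If $c_0$ is small enough, the weighted sum is at least $1/2$. By (b), there is an index $a$ with
$$|z_a^1-x^1|<1/N,\qquad|w_a|\ge c_1/r.$$

Let $N'=c_2Nr^{-1/\nu}$ and $j\in\{2,3\}$, and suppose that $|z_a^j-x^j|\ge1/N'$. Apply (4) to $\psi(N'(z^j-z_a^j))$, which vanishes at $x$. If $c_2$ is small enough, the right side of (4) is at most $c_1/(2r)$. By (b), there is a *neighbour* $a_j\ne a$ with
$$|z_{a_j}^j-z_a^j|<1/N',\qquad|w_{a_j}|\ge c\,r^{-2-1/\nu}.$$

Consider the orthogonal projector onto the row space of $\Lambda_i(x,X_i)$. Say that a point of group $i$ is *listed for $x$* if its diagonal entry in this projector is at least $1/L$, where $L=Cr^{4\nu+4+2/\nu}$. For a given map $\rho$, the list depends only on $x$ and $X_i$, and it has at most $bL$ elements. The restriction of $w$ to the group lies in the row space, so the diagonal entry of $a_j$ is at least $w_{a_j}^2/|w|^2$. By Step 2, the neighbours are listed for $x$ if the constant in $L$ is large enough.

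**Step 4: separating the coincidences.** Fix $x\in D$. Let $x_0,\dots,x_{N-1}$ be obtained by shifting its first coordinate by the multiples of $1/N$, modulo one. Suppose that at least half of them are easy.

Each observation point is within distance less than $1/N$ of at most two of these targets in coordinate 1. Step 3 thus gives at least $N/4$ distinct indices $a$. By (b), only $O(n/N')=o(N)$ of them are within $1/N'$ of $x$ in coordinate 2 or 3. So at least $N/5$ of them have a target and neighbours $a_2,a_3$. One of two cases occurs. Put $t=\lfloor N/80\rfloor$.

*First case: at least $N/10$ of these points have both neighbours in their own group.* Mark each index independently with probability $1/2$. Such a point is marked while its neighbours are not with probability at least $1/8$. Hence there is a set $S$ of $t$ such points whose neighbours are all outside $S$.

*Second case: at least $N/10$ of them have a neighbour in another group.* Mark the groups instead of the indices. The same argument gives a set $S$ of $t$ such points, each with a neighbour whose group does not meet $S$.

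**Step 5: union bound.** For a fixed map $\rho$ and a fixed set $S$ of $t$ indices, form the groups and their lists from the points outside $S$. Define two regions of $D$.

- $U_1$ is the set of $z$ for which a single group has a point within $1/N'$ of $z$ in coordinate 2, and a point within $1/N'$ of $z$ in coordinate 3.
- $U_2$ is the set of $z$ such that, for some $l$, $|z^1-x_l^1|<1/N$ and a point listed for $x_l$ is within $1/N'$ of $z$ in coordinate 2 or 3.

Take both regions empty if one of these groups has more than $n^{1-\gamma}$ points. Then
$$|U_1|\le\frac{4n^{2-\gamma}}{N'^2},\qquad|U_2|\le\frac{8pbL}{N'},\qquad|U_1\cup U_2|\le Cn^{-\gamma}r^{4\nu+5+3/\nu}.$$

In both cases of Step 4, all the points of $S$ lie in $U_1\cup U_2$ for the selected map. For fixed $\rho$ and $S$, these points are independent of the regions. Therefore the probability that (a)–(c) hold and at least half of the targets are easy is at most
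$$|\mathcal R_n|\binom nt\big(Cn^{-\gamma}r^{4\nu+5+3/\nu}\big)^t\le\exp(n^{1-\gamma})\,(C/r)^t,$$
by the definition of $\delta$. Since $t\asymp n^{1-\delta}$ and $\delta<\gamma$, this tends to zero, uniformly in $x$.

It follows that $N^{-1}\sum_l\mathrm E\,v_{\mathcal A}(x_l)\ge cN^{-2\nu}$ for large $n$. The shifts preserve Lebesgue measure, so integrating over $x$ completes the proof. $\square$

## D Proof of Proposition 5 and of (1)

The bounds on $v_{full}$ below hold for all $d$ and $\nu$. Taking $\eta=0$ in them proves (1).

*Full Kriging.* The slab $|z^1-x^1|<1/n$ contains no observation point with probability at least $(1-2/n)^n$. Then (4) and (5), applied to noiseless full Kriging, give $\mathrm E\,v_{full}(x)\ge cn^{-2\nu}$. Measurement errors can only increase this variance.

For $\eta>0$, the Cauchy–Schwarz inequality also gives
$$v_{full}(x)\ge\frac{f(x)^2}{\|f\|_{\mathcal H}^2+\eta^{-1}\sum_af(z_a)^2}.$$
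Take $f(z)=\psi(L(z^1-x^1))$ with $L=(n/\eta)^{1/(2\nu+1)}$. The denominator has mean at most $CL^{2\nu}+2n/(\eta L)\le CL^{2\nu}$. By Jensen's inequality, $\mathrm E\,v_{full}(x)\ge c(\eta/n)^\beta$. Together, these two bounds give the lower bound.

For the upper bound, apply Lemma 4 with $g=1$ and $\mu=n$. Take the largest admissible $J$ such that $2^J\le(n/(\eta+n^{-2\nu}))^{1/(2\nu+1)}$.

*Aggregation.* The error of a linear predictor with weights $w$ is its noiseless error plus $\eta|w|^2$. Proposition 1 therefore still gives $\mathcal E_n\gtrsim(Q_0^{-2\nu}/n)^\beta$. Since $v_{\mathcal A}\ge v_{full}$, we also have $\mathcal E_n\ge c(\eta/n)^\beta$.

For the upper bound, (12) holds with $\eta$ added to its last expectation. By Lemma 4, the error of the sum of the sub-models (3) is then
$$\lesssim2^{-2\nu J}+2^J\,\frac{\eta+Q_0^{-2\nu}}{n}.$$
Choosing $2^J\asymp(n/(\eta+Q_0^{-2\nu}))^{1/(2\nu+1)}$ completes the proof. $\square$
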